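# Optimal $p$-th Moment Stabilization ($0<p\le2$) of Itô Stochastic Systems with Indefinite Weight Costs, without Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control of an Itô system with constant coefficients and indefinite weights. As in the work of Li, Qi and Zhang, a linear matrix inequality (LMI) with a kernel condition is assumed to have a solution $\hat P$. No detectability is assumed. For $0<p\le 2$ we minimize the limit of the finite-horizon costs with terminal weight $\hat P$, subject to exponential decay of the $p$-th moment of the state. The case $p=2$ is the usual mean-square problem.

A stabilizing gain of finite cost exists if and only if the generalized algebraic Riccati equation (GARE) has a solution that is greatest in an explicit subset of the LMI solutions. In that case we give a necessary and sufficient condition for an optimal control to exist. Under this condition the gain of that solution is optimal among all admissible adapted controls. For $p<2$ the only obstruction is an unobserved mode that conserves a norm along every path.

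The proof rests on a description of the generalized differential Riccati equation (GDRE) of a mean-square stabilizable system. From every terminal weight $G\ge\hat P$, its solution approaches a quasi-periodic solution determined by $\operatorname{Ker}(G-\hat P)$. This gives exact tests for convergence and for convergence to the maximal solution.

**Key words:** indefinite stochastic linear quadratic control; generalized Riccati equation; convergence; moment stabilization.

## 1. Introduction

Linear quadratic (LQ) control goes back to Kalman [1], and its version with multiplicative noise to Wonham [2]. Chen, Li and Zhou [3] found that the stochastic problem can be well posed when the control weight is indefinite. On the infinite horizon, Ait Rami and Zhou [4] related this problem to an LMI, and Ait Rami, Chen, Moore and Zhou [5] studied the passage from the GDRE to the GARE. Sun and Yong [6] proved, for stabilizable systems, that the problem is solvable exactly when the GARE has a stabilizing solution. The theory of maximal solutions is presented in [7].

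Li, Qi and Zhang [8] considered stabilization when a set $\mathcal P$ of LMI solutions is nonempty. Their Theorem 1 states that, for a stabilizable system, the GDRE with terminal weight $\hat P\in\mathcal P$ converges to the maximal solution of the GARE. Their main result, Theorem 2, adds exact detectability. It states that mean-square stabilizability is equivalent to the existence of the maximal solution, and that the gain of this solution is optimal and stabilizing. Both theorems need a correction, as Section 4 shows.

More recent convergence results assume definiteness or coercivity. Lü, Ma and Zuazua [9] obtain exponential convergence from every nonnegative terminal weight when both running weights are positive definite. Hu, Li, Wang and Xiong [10] obtain it for indefinite weights and zero terminal weight under a coercivity condition. Sun, Yuan and Zuo [11] determine the initial states from which mean-square stabilization is possible. For a discrete-time equation, Zheng and Qiu [12] give an exact condition for a mean-square stabilizing solution.

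Without noise, the long-time behaviour in the undetectable case is classical; see Callier and Willems [13], Callier and Winkin [14] and Shayman [15]. That theory uses explicit solution formulas and the Hamiltonian matrix, which are not available with multiplicative noise.

This paper makes two contributions, both under the assumption $\mathcal P\neq\emptyset$ and without detectability.

First, for a mean-square stabilizable system, Theorem 1 determines the long-time behaviour of the GDRE for every terminal weight above an element of $\mathcal P$. Unstable and critical unobserved modes are allowed. It extends the deterministic convergence criteria to state- and control-dependent noise.

Second, Theorem 2 solves the optimal stabilization problem in the $p$-th moment for every $p\in(0,2]$. For $p=2$ it removes detectability from the equivalence in [8] and gives the exact condition under which the gain stabilizes. This case is close to [6, 12] and to standard LMI duality [4, 16]. For $p<2$ the constraint is not quadratic and the second moment of the state may diverge. We show that the optimal control, when a stabilizing gain of finite cost and an optimum exist, is still a constant linear feedback. It may come from a solution of the GARE that is not maximal. To our knowledge, Theorem 1 and the case $p<2$ of Theorem 2 are new.

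Section 2 formulates the problem and studies the unobserved dynamics. Section 3 proves the two theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

A prime denotes transposition, $M^\dagger$ is the pseudo-inverse, and $\mathbb S^n$ is the space of symmetric matrices. For a subspace $V$, $\pi_V$ is the orthogonal projection onto $V^\perp$, so $|\pi_Vx|$ is the distance from $x$ to $V$. Subspaces converge when these projections do. The letter $c$ denotes positive constants.

Let $w$ be a scalar Brownian motion with augmented filtration $(\mathcal F_t)$. Controls are adapted and square integrable on bounded intervals. Consider

$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

$$J_T(u;G)=E\Big[\int_0^T(x'Qx+u'Ru)\,dt+x_T'Gx_T\Big],$$

where $Q,R,G$ are symmetric. For $P\in\mathbb S^n$ put

$$Q_P=A'P+PA+C'PC+Q,\qquad L_P=PB+C'PD,\qquad R_P=R+D'PD,$$

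and $K(P)=-R_P^\dagger L_P'$. With the horizon as time variable, the GDRE and the GARE are

$$\dot P=Q_P-L_PR_P^\dagger L_P',\quad P(0)=G,\qquad\text{and}\qquad Q_P-L_PR_P^\dagger L_P'=0 .$$

Both carry the constraints $R_P\ge0$ and $R_PR_P^\dagger L_P'=L_P'$. We write $P(T;G)$ for the solution of the GDRE. Following [8], let

$$\mathcal P=\Big\{P\in\mathbb S^n:\begin{bmatrix}Q_P&L_P\\L_P'&R_P\end{bmatrix}\ge0,\ \ \operatorname{Ker}R_P\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D\Big\}.$$

A solution $P_{\max}$ of the GARE is *maximal* if $P_{\max}\ge P$ for all $P\in\mathcal P$.

**Assumption 1.** $\mathcal P\ne\emptyset$, and an element $\hat P\in\mathcal P$ is fixed.

For $P\in\mathcal P$, and for $P\ge\hat P$, we have $\operatorname{Ker}R_P=\operatorname{Ker}R\cap\operatorname{Ker}B\cap\operatorname{Ker}D$. Inputs in this subspace affect neither the state nor the cost. We delete them, so that $R_P>0$ for all these $P$.

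We use the shift $Z=P-\hat P$ of [8], followed by a feedback that removes the cross term. Put $K_0=K(\hat P)$, $u=K_0x+v$, and

$$A_0=A+BK_0,\quad C_0=C+DK_0,\quad R_0=R_{\hat P}>0,\quad Q_0=Q_{\hat P}-L_{\hat P}R_0^{-1}L_{\hat P}'\ge0 .$$

Let $\mathcal LZ=A_0'Z+ZA_0+C_0'ZC_0$, with adjoint $\mathcal L^*$. The GDRE becomes

$$\dot Z=\mathcal LZ+Q_0-\Psi'\Omega^{-1}\Psi,\qquad \Psi=B'Z+D'ZC_0,\quad \Omega=R_0+D'ZD. \tag{2}$$

With $\ell=x'Q_0x+v'R_0v\ge0$, Itô's formula gives

$$J(u):=\lim_{T\to\infty}J_T(u;\hat P)=x_0'\hat Px_0+E\int_0^\infty\ell\,dt .$$

If $E|x_T|^2\to0$, or if $\hat P=0$, then $J$ is the usual infinite-horizon cost. Otherwise the terminal weight $\hat P$ is part of the data of the problem.

**Definition 1.** Let $0<p\le2$. A control is *$p$-admissible* for $x_0$ if $J(u)<\infty$ and $E|x_t|^p$ decays exponentially. A constant gain $K$ is $p$-admissible if $u=Kx$ is $p$-admissible for every $x_0$.

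The $2$-admissible gains are exactly the mean-square stabilizing gains.

**Problem 1.** Find a $p$-admissible gain that minimizes $J$ among such gains for every $x_0$.

The following facts are standard [17, Chapter 6].

**Lemma 1.** *If $Z(0)\ge0$, then (2) has a unique solution on $[0,\infty)$. It is nonnegative, and it is bounded if (1) is mean-square stabilizable. For a nonnegative solution on $[\tau-T,\tau]$ and any control, put*

$$Z_s=Z(\tau-s),\qquad\theta(s)=E\,x_s'Z_sx_s,\qquad r=v+\Omega^{-1}\Psi x,$$

*with $\Omega,\Psi$ evaluated at $Z_s$. Then*

$$\theta(T)+E\int_0^T\ell\,ds=\theta(0)+E\int_0^Tr'\Omega r\,ds. \tag{3}$$

*In particular, the feedback $r=0$ is optimal on the finite horizon.*

Let $X_s$ be the fundamental matrix for $v=0$:

$$dX=A_0X\,ds+C_0X\,dw,\qquad X_0=I .$$

A subspace is *invariant* if it is invariant under $A_0$ and $C_0$. Let $\langle x\rangle$ be the smallest invariant subspace containing $x$. Let $\mathcal N$ be the largest invariant subspace of $\operatorname{Ker}Q_0$.

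A *subquotient* is a quotient of two nested invariant subspaces, and $X_s$ acts on it. A nonzero subquotient is *irreducible* if it has no nontrivial invariant subspace. A subquotient is *$p$-stable* if $E\|X_s\|^p\to0$ on it. Let $\mathcal N_p$ be the largest $p$-stable invariant subspace of $\mathcal N$.

Finally, let $\mathcal B$ be the algebra generated by $I$ and the matrices $C(s)=e^{-sA_0}C_0e^{sA_0}$, $s\in\mathbb R$. Conjugation by $e^{tA_0}$ preserves $\mathcal B$.

**Lemma 2.**

*(a) If $V_1\subseteq V_2$ are invariant, then $V_2$ is $p$-stable if and only if $V_1$ and $V_2/V_1$ are. The decay is then exponential. The same holds for any closed loop with constant gain.*

*(b) On a nonzero subquotient, the spectral abscissa $\mu$ of $\mathcal L$ is an eigenvalue of $\mathcal L$ and of $\mathcal L^*$ with nonnegative eigenvectors. Every nonnegative eigenvector of $\mathcal L$ has an invariant kernel, and every nonnegative eigenvector of $\mathcal L^*$ has an invariant range. Hence on an irreducible subquotient there is $H>0$ with*

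$$E\,(X_sx)'H(X_sx)=e^{\mu s}\,x'Hx. \tag{4}$$

*We call $\mu$ its exponent.*

*(c) If $W$ is $\mathcal B$-invariant, then $X_sW\subseteq e^{sA_0}W$ almost surely. For a matrix $S$ and $s>0$, $SX_sx=0$ almost surely if and only if $Se^{sA_0}\mathcal Bx=0$. This holds for all $s$ in an interval if and only if $S\langle x\rangle=0$.*

*(d) For $q>0$ and $x\ne0$ there is $c_x>0$ such that*

$$E|X_tx|^q\ge c_x\,E\big\|X_t|_{\langle x\rangle}\big\|^q,\qquad t\ge0. \tag{5}$$

*On an irreducible subquotient one may take $c_x=c|x|^q$.*

*Proof.* (a) The function $E\|X_t\|^p$ is submultiplicative in every operator norm. So $p$-stability means that $E\|X_T\|^p<1$ for one $T$ and one norm, and the decay is exponential. On $V_2$ the matrix $X_T$ is block triangular. If its diagonal blocks have small $p$-th moments, a rescaling of $V_1$ makes the remaining block small too. The converse is clear.

(b) The maps $e^{t\mathcal L}H=EX_t'HX_t$ and $e^{t\mathcal L^*}\Xi=EX_t\Xi X_t'$ preserve nonnegativity. The first statement is therefore the Perron–Frobenius theorem for this cone [7]. Let $\mathcal LH=\lambda H$, $H\ge0$ and $Hx=0$. As in [11], $0=x'(\mathcal LH)x=|H^{1/2}C_0x|^2$, and then $0=(\mathcal LH)x=HA_0x$. Transposition gives the statement on ranges.

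(c) The process $y_s=e^{-sA_0}X_sx$ solves $dy=C(s)y\,dw$, which gives the first claim. Its Wiener chaos kernels are $C(s_k)\cdots C(s_1)x$ for $0<s_1<\dots<s_k<s$. So $SX_sx=0$ exactly when $Se^{sA_0}$ annihilates all these vectors. By analyticity they span $\mathcal Bx$. Also by analyticity, the spaces $e^{sA_0}\mathcal Bx$ with $s$ in an interval span $\langle x\rangle$.

(d) By (c) and compactness, $\int_0^1E|SX_sx|^q\,ds\ge c_x\|S\|^q$ for all linear maps $S$ on $\langle x\rangle$. Take for $S$ an independent copy of $X_t$, and use $E|X_{t+s}x|^q\le cE|X_tx|^q$ for $s\le1$. In the irreducible case, apply compactness jointly in $S$ and the unit vector $x$. ∎

**Lemma 3.** *Let $Z(0)\ge0$, and let $W$ be the largest $\mathcal B$-invariant subspace of $\mathcal N\cap\operatorname{Ker}Z(0)$. Then $\operatorname{Ker}Z(t)=e^{-tA_0}W$ for all $t>0$.*

*Proof.* By Lemma 1, $Z(t)x=0$ exactly when $v=0$ has zero cost. This means $Q_0X_sx=0$ on $[0,t]$ and $Z(0)X_tx=0$. By Lemma 2(c), it means $x\in\mathcal N$ and $Z(0)\mathcal Be^{tA_0}x=0$, that is, $e^{tA_0}x\in W$. ∎

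To follow these moving kernels, write $A_0=A_e+A_r$. Here $A_e$ acts as $i\operatorname{Im}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$. Both parts are real polynomials in $A_0$, and $A_r$ has real spectrum. The closure $\mathbb T$ of $\{e^{tA_e}\}$ is a torus.

The commutator map $[A_e,\cdot\,]$ is the corresponding part of $[A_0,\cdot\,]$, and so is a polynomial in it. Hence $g\mathcal Bg^{-1}=\mathcal B$ for $g\in\mathbb T$.

Let $\mathcal A$ be the algebra generated by $\mathcal B$ and $A_r$. A *module* is an $\mathcal A$-invariant subspace of $\mathcal N$. Every invariant subspace of $\mathcal N$ is a module. If $V$ is a module, so is $gV$ for $g\in\mathbb T$, and $e^{tA_0}V=e^{tA_e}V$.

**Lemma 4.**

*(a) If $W\subseteq\mathcal N$ is $\mathcal B$-invariant, then $W_\infty=\lim_{t\to\infty}e^{-tA_r}W$ exists and is a module. Hence every limit point of $e^{-tA_0}W$ is a module $gW_\infty$, $g\in\mathbb T$.*

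*(b) Let $V_1\subset V_2$ be modules with $V_2/V_1$ simple. There is a number $\mu=\mu(V_2/V_1)$ such that*

$$c^{-1}e^{\mu s}|\pi_{V_1}x|^2\le E|\pi_{e^{sA_e}V_1}X_sx|^2\le c\,e^{\mu s}|\pi_{V_1}x|^2,\qquad x\in V_2,\ s\ge0. \tag{6}$$

*It depends only on the isomorphism class of $V_2/V_1$, and $\mu(gV_2/gV_1)=\mu(V_2/V_1)$ for $g\in\mathbb T$.*

*Proof.* (a) The Plücker vector of $e^{-tA_r}W$ is a finite sum of terms $t^je^{\lambda t}\omega_{\lambda j}$ with $\lambda$ real. The dominant term gives the limit. A limit of an orbit is fixed by the flow, so $W_\infty$ is $A_r$-invariant. Each $e^{-tA_r}W=e^{tA_e}e^{-tA_0}W$ is $\mathcal B$-invariant, and so is the limit.

(b) The process $y_s=e^{-sA_e}X_sx$ solves

$$dy=A_ry\,ds+e^{-sA_e}C_0e^{sA_e}y\,dw,$$

whose coefficients lie in $\mathcal A$. Since $\mathbb T$ is compact, (6) is a statement about the size of $y_s$ in $V_2/V_1$. It is therefore preserved by isomorphisms of $\mathcal A$-modules.

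By the Jordan–Hölder theorem, $V_2/V_1$ is an $\mathcal A$-composition factor of some irreducible subquotient $M$ of $\mathcal N$. We use Clifford's argument. If $M_1\subseteq M$ is a simple $\mathcal A$-submodule, so is each $gM_1$. The sum of the $gM_1$ is invariant under $A_e$, $A_r$ and $C_0$, so it equals $M$. Thus $M$ is semisimple, and there is an embedding $\phi:V_2/V_1\to M$.

Now (4) gives (6), with $\mu$ the exponent of $M$. The map $g\phi g^{-1}$ embeds $gV_2/gV_1$ in the same $M$. ∎

## 3. Main results

We first determine the asymptotic behaviour of the GDRE and then solve the stabilization problem.

**Definition 2.** The *saturation* $\overline V$ of a module $V$ is the largest module containing $V$ such that all composition factors of $\overline V/V$ have $\mu\le0$. The module $V$ is *saturated* if $\overline V=V$.

The saturation exists because the defining property is preserved by sums. Every simple submodule of $\mathcal N/\overline V$ has $\mu>0$, and $\overline{gV}=g\overline V$. In particular, $\mathcal N_-:=\overline{\{0\}}$ is the largest invariant subspace of $\mathcal N$ whose irreducible subquotients all have exponent at most $0$.

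For $G\ge\hat P$, let $W_G$ be the largest $\mathcal B$-invariant subspace of $\mathcal N\cap\operatorname{Ker}(G-\hat P)$, and put

$$V_G=\overline{(W_G)_\infty}.$$

Write $\mathbb S^n=\mathcal E_u\oplus\mathcal E_{cs}$, where $\mathcal E_u$ and $\mathcal E_{cs}$ are the spectral subspaces of $\mathcal L^*$ for $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda\le0$.

**Theorem 1.** *Let Assumption 1 hold and let (1) be mean-square stabilizable.*

*(i) To each saturated module $V$ there corresponds a matrix $\Pi(V)\ge0$ with kernel $V$. The map $g\mapsto\Pi(gV)$ is continuous on $\mathbb T$, and $\hat P+\Pi(e^{-tA_e}V)$ is a quasi-periodic solution of the GDRE. For every $G\ge\hat P$,*

$$P(T;G)-\hat P-\Pi(e^{-TA_e}V_G)\to0\qquad(T\to\infty).$$

*(ii) For $G\ge\hat P$, $P(T;G)$ converges if and only if $A_0V_G\subseteq V_G$.*

*(iii) The GARE has the maximal solution $P_{\max}=\hat P+\Pi(\mathcal N_-)$. For $G\ge\hat P$, $P(T;G)\to P_{\max}$ if and only if $\mathcal E_u$ contains no nonzero matrix with range in $W_G$.*

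The proof uses three lemmas, all under the hypotheses of the theorem. The first says that the cost of any control bounds the costate $Z_sx_s$.

**Lemma 5.** *In the notation of Lemma 1, let $0\le Z\le bI$. There is $c$, depending only on $b$ and the system data, such that every control satisfies*

$$\int_0^TE|Z_sx_s|^2ds\le c\Big(\theta(T)+E\int_0^T\ell\,ds\Big).$$

*Proof.* Choose $F$ such that $A_F=A_0+BF$, $C_F=C_0+DF$ is mean-square stable. Choose $\Gamma>0$ with $A_F'\Gamma+\Gamma A_F+C_F'\Gamma C_F=-I$. Put $\eta=Z_sx$ and $\zeta=Z_s(C_0x+Dv)$. From (2),

$$d\eta=-(A_0'\eta+C_0'\zeta+Q_0x-\Psi'r)\,ds+\zeta\,dw,\qquad B'\eta+D'\zeta=\Omega r-R_0v .$$

Hence $d\eta=-(A_F'\eta+C_F'\zeta+h)\,ds+\zeta\,dw$, where

$$h=Q_0x-\Psi'r-F'(\Omega r-R_0v),\qquad |h|^2\le c(\ell+r'\Omega r).$$

With $\xi=\Gamma^{-1}\eta$, the drift of $\eta'\Gamma^{-1}\eta$ is

$$|\xi|^2+|\Gamma^{1/2}C_F\xi-\Gamma^{-1/2}\zeta|^2-2\xi'h\ \ge\ \tfrac12|\xi|^2-2|h|^2 .$$

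Integrate and take expectations. The claim follows from $E|\eta_T|^2\le b\,\theta(T)$ and (3). ∎

Call a bounded nonnegative solution $Y$ of (2) on $\mathbb R$ *complete*. By Lemma 3, $\operatorname{Ker}Y(0)$ is then a $\mathcal B$-invariant subspace of $\mathcal N$, and $\operatorname{Ker}Y(t)=e^{-tA_0}\operatorname{Ker}Y(0)$ for all $t$.

**Lemma 6.** *If $Y$ is complete, $V$ is a module and $Y(0)V=0$, then $Y(0)\overline V=0$.*

*Proof.* By induction it suffices to pass from $Y(0)V_1=0$ to $Y(0)V_2=0$ when $V_2/V_1$ is simple with $\mu\le0$.

Take $x_0\in V_2$, $v=0$ and $Z_s=Y(-s)$. Then $\ell=0$, so $\theta$ is nondecreasing by (3). The matrix $Z_s$ vanishes on $e^{sA_e}V_1$. By (6), $d(s)=E|\pi_{e^{sA_e}V_1}x_s|^2$ is bounded, and hence so is $\theta$.

Lemma 5 now gives $\int_0^\infty E|Z_sx_s|^2ds<\infty$. Since $\theta(s)^2\le d(s)\,E|Z_sx_s|^2$, we get $\theta(0)\le\liminf_{s\to\infty}\theta(s)=0$. ∎

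**Lemma 7.** *Let $Z(0)\ge0$ and $\pi(t)=\pi_{\operatorname{Ker}Z(t)}$. Let $\alpha>0$ not be the real part of an eigenvalue of $\mathcal L$. There is $c$ such that, for every $T\ge1$, the optimal state for the horizon $T$ satisfies*

$$\int_0^{T-1}e^{-\alpha s}E|\pi(T-s)x_s|^2ds\le c|x_0|^2 .$$

*Proof.* After shifting time by one unit, we may assume that Lemma 3 also holds at $t=0$, and we must integrate up to $T$.

Let $\mathcal S(t)$ be the space of symmetric matrices vanishing on $\operatorname{Ker}Z(t)$, and let $L=\mathcal L-\alpha$. By Lemma 2(c) and equality of dimensions, $e^{tL}\mathcal S(0)=\mathcal S(t)$.

Let $\mathcal E$ be the stable subspace of $L$. Extend a complement of $\mathcal E\cap\mathcal S(0)$ in $\mathcal S(0)$ to a complement of $\mathcal E$ in $\mathbb S^n$. The resulting projection $\Theta$ onto $\mathcal E$ preserves $\mathcal S(0)$. It differs from the spectral projection by a map $\Delta$ that annihilates $\mathcal E$ and has range in $\mathcal E$. Thus $\|e^{tL}\Delta e^{-sL}\|\le ce^{-\gamma(t+s)}$ for $s,t\ge0$ and some $\gamma>0$.

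It follows, as for exponential dichotomies on a half-line [18], that both kernels in

$$S(t)=-\int_0^te^{tL}\Theta e^{-sL}\pi(s)\,ds+\int_t^\infty e^{tL}(I-\Theta)e^{-sL}\pi(s)\,ds$$

are bounded by $ce^{-\gamma|t-s|}$. So $S$ is bounded, $S(t)\in\mathcal S(t)$, and $\dot S=LS-\pi$.

Both $S(t)$ and $S(t)C_0$ vanish on $\operatorname{Ker}Z(t)$. Itô's formula therefore gives, with $S$ and $\pi$ evaluated at $T-s$,

$$\begin{aligned}\frac d{ds}\big(e^{-\alpha s}E\,x'Sx\big)&=e^{-\alpha s}E\big[|\pi x|^2+2v'(B'S+D'SC_0)\pi x+v'D'SDv\big]\\&\ge e^{-\alpha s}E\big[\tfrac12|\pi x|^2-c|v|^2\big].\end{aligned}$$

Integrate over $[0,T]$. Since $S(0)\le cZ(0)$, the terminal term and $E\int|v|^2ds$ are bounded above by a multiple of the optimal cost $x_0'Z(T)x_0\le c|x_0|^2$. ∎

*Proof of Theorem 1.* Let $Z(t)=P(t;G)-\hat P$, $W_\infty=(W_G)_\infty$ and $V=V_G$. Let $\Lambda$ be the set of limit points of $(e^{-TA_e},Z(T))$ as $T\to\infty$. It is compact and projects onto $\mathbb T$.

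Suppose $(g,Y_0)\in\Lambda$ is the limit along $T_k$. By the Arzelà–Ascoli theorem, a subsequence of $Z(T_k+\cdot)$ converges locally uniformly to a complete solution $Y$ with $Y(0)=Y_0$. Moreover, $(e^{-tA_e}g,Y(t))\in\Lambda$ for all $t$.

*Step 1: $\operatorname{Ker}Y_0\supseteq gV$.* By Lemmas 3 and 4, $\operatorname{Ker}Z(T_k-s)\to e^{sA_e}gW_\infty$. So $Y_0gW_\infty=0$, and Lemma 6 applies.

*Step 2: $\operatorname{Ker}Y_0=gV$.* It suffices to prove this at one point of $\Lambda$ where $\dim\operatorname{Ker}Y_0$ is largest. Starting from such a point, take a limit point of $(e^{-tA_e}g,Y(t))$ as $t\to\infty$. It lies in $\Lambda$. Its kernel contains a limit point of $e^{-tA_0}\operatorname{Ker}Y_0$, and equals it by maximality of the dimension. By Lemma 4(a) we may therefore assume that $\operatorname{Ker}Y_0$ is a module.

Suppose it is larger than $gV$. Then it contains a module $V_2\supset gV$ with $V_2/gV$ simple. This quotient has $\mu>0$, because $gV$ is saturated.

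Take $x_0\in V_2\setminus gV$. The optimal states for the horizons $T_k$ converge in mean square to the state driven by the feedback of $Y(-s)$. This feedback has zero cost, so the limit state is $X_sx_0$. Choose $\alpha\in(0,\mu)$ as in Lemma 7. Fatou's lemma gives

$$\int_0^\infty e^{-\alpha s}E|\pi_{e^{sA_e}gW_\infty}X_sx_0|^2ds<\infty .$$

Since $W_\infty\subseteq V$, this contradicts the lower bound in (6).

*Step 3: $Y_0$ depends only on $gV$.* The rank of $Y_0$ is constant on the compact set $\Lambda$. So there is $\delta>0$ with $|Y_0x|\ge\delta|\pi_{gV}x|$ throughout $\Lambda$. Apply the feedback of $Y(-s)$ from any $x_0$. By (3) and Lemma 5,

$$E\int_0^\infty\ell\,ds\le x_0'Y_0x_0,\qquad\int_0^\infty E|\pi_{e^{sA_e}gV}x_s|^2ds<\infty .$$

Let $\tilde Y$ be any complete solution with $\tilde Y(0)gV=0$. By (3),

$$x_0'\tilde Y(0)x_0\le E\int_0^T\ell\,ds+E\,x_T'\tilde Y(-T)x_T .$$

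The last term tends to zero along a sequence, so $\tilde Y(0)\le Y_0$. Thus $Y_0$ is the greatest initial value of a complete solution that vanishes on $gV$ at time $0$. Call it $\Pi(gV)$.

The compact set $\Lambda$ is the graph of $g\mapsto\Pi(gV)$, so this map is continuous. The asymptotic formula follows, and the invariance of $\Lambda$ shows that $\Pi(e^{-tA_e}V)$ solves (2). Every saturated $V$ occurs, by taking $G=\hat P+\pi_V$. This proves (i).

The limit function is constant exactly when $gV=V$ for all $g\in\mathbb T$, that is, when $A_0V\subseteq V$. This proves (ii).

*Step 4: proof of (iii).* Given $P_1\in\mathcal P$, choose $G>\hat P$ with $G\ge P_1$. Then $W_G=0$, so $P(T;G)\to\hat P+\Pi(\mathcal N_-)$. Lemma 1, with $P_1$ in place of $\hat P$, gives $P(T;G)\ge P_1$. Hence the limit is the maximal solution.

For general $G\ge\hat P$, convergence to $P_{\max}$ means $V_G=\mathcal N_-$, or equivalently $W_\infty\subseteq\mathcal N_-$. Let $\mathcal T(W)$ be the space of symmetric matrices with range in $W$.

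By Lemma 2(a), $\mathcal N_-$ becomes $2$-stable when $A_0$ is replaced by $A_0-\varepsilon I$, for any $\varepsilon>0$. So $\mathcal T(\mathcal N_-)\subseteq\mathcal E_{cs}$. Conversely, if $\mathcal T(W_\infty)\subseteq\mathcal E_{cs}$, then $E|X_sx|^2$ grows at most polynomially for $x\in W_\infty$, and (6) gives $W_\infty\subseteq\mathcal N_-$. So convergence to $P_{\max}$ is equivalent to $\mathcal T(W_\infty)\subseteq\mathcal E_{cs}$.

By Lemma 2(c), $e^{-t\mathcal L^*}\mathcal T(W_G)=\mathcal T(e^{-tA_0}W_G)$, and $\mathcal T(W_\infty)$ is a limit point of this family. If $\mathcal T(W_G)\cap\mathcal E_u\ne0$, every limit point meets $\mathcal E_u$ nontrivially. Otherwise $\mathcal T(W_G)$ is a graph over a subspace of $\mathcal E_{cs}$. The flow $e^{-t\mathcal L^*}$ then shrinks the $\mathcal E_u$-component exponentially relative to the other one, so every limit point lies in $\mathcal E_{cs}$. ∎

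We turn to stabilization.

**Definition 3.** A nonzero subquotient is *lossless* if $C_0$ and $A_0-\frac12C_0^2$ are skew-adjoint on it for some inner product. Equivalently, $X_s$ preserves that inner product almost surely.

The next lemma is a form of the alternative known for moment Lyapunov exponents [19]. We prove it because no nondegeneracy of the noise is available.

**Lemma 8.** *Let $0<p<q\le2$, and let $M$ be an irreducible subquotient that is not $p$-stable. Then either $M$ is lossless, or $E\|X_t|_M\|^q\ge e^{\gamma t}$ for some $\gamma>0$ and all $t\geq 0$.*

*Proof.* Work on $M$. The function $f(t)=E\|X_t\|^q$ is submultiplicative, and $f\ge1$ because $M$ is not $p$-stable. If the second alternative fails, then $t^{-1}\log f(t)\to0$. By (5), $f(t+s)\ge cf(t)f(s)$. Together these give $cf\le1$.

The functions $T^{-1}\int_0^TE|X_tx|^qdt$ are therefore uniformly comparable with $|x|^q$ and equicontinuous on the unit sphere. Let $h$ be a limit point as $T\to\infty$. It is continuous, homogeneous of degree $q$ and positive off the origin, and $h(X_tx)$ is a martingale.

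Suppose that for some $T$ the variable $h(X_Tx)$ is nonconstant for every $x\ne0$. The strict Jensen inequality and compactness give $Eh(X_Tx)^{p/q}\le\kappa\,h(x)^{p/q}$ with $\kappa<1$. Iteration would make $M$ $p$-stable. Hence the nested compact sets

$$\{x:\ h(x)=1,\ h(X_Tx)=1\text{ almost surely}\}$$

are nonempty. At a common point, $|X_tx|$ is bounded above and away from zero. By (4), $M$ has exponent $0$.

So $(X_tx)'H(X_tx)$ is a martingale for every $x$. Repeating the last argument with $h(x)=x'Hx$ gives $x\ne0$ for which this martingale is constant.

Put $\tilde A=A_0-\frac12C_0^2$, $\delta_0S=\tilde A'S+S\tilde A$ and $\delta_1S=C_0'S+SC_0$. Along $x_t=X_tx$,

$$d(x_t'Sx_t)=x_t'\big(\delta_0S+\tfrac12\delta_1^2S\big)x_t\,dt+x_t'(\delta_1S)x_t\,dw .$$

If $x_t'Sx_t$ is constant, then the forms $\delta_1S$, then $\delta_1^2S$, and hence $\delta_0S$ vanish along $x_t$. By induction, every nonempty word in $\delta_0,\delta_1$ applied to $H$ gives a form that vanishes at $x$.

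Thus the orbit of $x$ under the group generated by all $e^{t\tilde A}$ and $e^{tC_0}$ lies in a level set of $H$. This orbit spans $M$, by irreducibility. The group is therefore bounded, and so it preserves an inner product. ∎

Put

$$\mathcal P_p=\{P\in\mathcal P:\ (P-\hat P)\mathcal N_p=0\},$$

and consider the condition

$$(\mathrm H_p)\qquad\mathcal N/\mathcal N_p\text{ has no irreducible invariant subspace of exponent }0 .$$

**Theorem 2.** *Let Assumption 1 hold and let $0<p\le2$.*

*(i) A $p$-admissible gain exists if and only if the GARE has a solution $P_p$ that is the greatest element of $\mathcal P_p$. In that case the infimum of $J$ over these gains is $x_0'P_px_0$. Moreover, $P(T;G)\to P_p$ whenever $G\ge\hat P$ and $\operatorname{Ker}(G-\hat P)=\mathcal N_p$. System (1) is mean-square stabilizable if and only if the GARE has a maximal solution, and then $P_2=P_{\max}$.*

*(ii) Suppose a $p$-admissible gain exists. The following are equivalent:*

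- *(a) Problem 1 has a solution.*
- *(b) For every $x_0$, $J$ attains its minimum over all $p$-admissible controls.*
- *(c) Condition $(\mathrm H_p)$ holds.*

*In this case*

$$u=-(R+D'P_pD)^\dagger(B'P_p+D'P_pC)\,x \tag{7}$$

*is $p$-admissible and optimal among all $p$-admissible controls, with cost $x_0'P_px_0$.*

*(iii) Condition $(\mathrm H_2)$ holds if and only if no nonzero $\Xi\ge0$ satisfies $\mathcal L^*\Xi=0$ and $Q_0\Xi=0$. For $p<2$, $(\mathrm H_p)$ holds if and only if $\mathcal N/\mathcal N_p$ has no lossless invariant subspace. In particular, it holds for all $p<2$ if $C_0|_{\mathcal N}$ has no eigenvalue on the imaginary axis.*

*Proof.* The data $(A_0,B,C_0,D,Q_0,R_0)$ induce a problem on $\mathbb R^n/\mathcal N_p$, which we call the quotient problem. Its LMI set is $\mathcal P_p-\hat P$, which contains $0$. Its unobserved subspace is $\mathcal N/\mathcal N_p$. By Lemma 2(a), no nonzero invariant subspace of $\mathcal N/\mathcal N_p$ is $p$-stable.

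For $\hat P+Z\in\mathcal P_p$ and any control, the LMI and Itô's formula give

$$x_0'Zx_0\le E\int_0^T\ell\,dt+\|Z\|\,E|\pi_{\mathcal N_p}x_T|^2. \tag{8}$$

*Step 1: a $p$-admissible gain bounds $\mathcal P_p$ above.* Let $v=Fx$ be $p$-admissible, and write $E\int_0^\infty\ell\,dt=x_0'Y_Fx_0$. With $A_F=A_0+BF$ and $C_F=C_0+DF$,

$$A_F'Y_F+Y_FA_F+C_F'Y_FC_F+Q_0+F'R_0F=0 .$$

For $x\in\operatorname{Ker}Y_F$ this gives $Q_0x=0$, $Fx=0$, $Y_FC_0x=0$, and then $Y_FA_0x=0$. So $\operatorname{Ker}Y_F$ is an invariant subspace of $\mathcal N$ on which the closed loop is $X_t$. It is $p$-stable, and hence lies in $\mathcal N_p$.

Since $E\,x_T'Y_Fx_T=E\int_T^\infty\ell\,dt\to0$, the last term of (8) tends to zero. Thus $Z\le Y_F$ whenever $\hat P+Z\in\mathcal P_p$.

*Step 2: if $\mathcal P_p$ is bounded above, the quotient is mean-square stabilizable.* This is the usual separation argument [16]. On the quotient, put

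$$\mathcal M(S)=\begin{bmatrix}\mathcal LS&SB+C_0'SD\\B'S+D'SC_0&D'SD\end{bmatrix}.$$

Suppose $\mathcal M^*(\Sigma)<0$ for some $\Sigma=\begin{bmatrix}\Xi&U'\\U&\Upsilon\end{bmatrix}>0$. Put $F=U\Xi^{-1}$. Since $\Upsilon\ge F\Xi F'$, we get $A_F\Xi+\Xi A_F'+C_F\Xi C_F'<0$, so $F$ stabilizes.

Hence, if the quotient is not stabilizable, the convex cone $\{\mathcal M^*(\Sigma):\Sigma>0\}$ misses the negative definite cone. Separation gives a nonzero $S\ge0$ with $\mathcal M(S)\ge0$. Then $\hat P+\lambda S\in\mathcal P_p$ for all $\lambda\ge0$, so $\mathcal P_p$ is not bounded above.

*Step 3: consequences of stabilizability of the quotient.* Theorem 1 gives the maximal solution $Z_p$ of the quotient problem, and convergence to it from positive definite weights. So $P_p=\hat P+Z_p$ solves the GARE, is the greatest element of $\mathcal P_p$, and has the convergence property in (i).

Let $Z$ be a constant solution that is positive definite on the quotient. By Lemma 5 and (3), its feedback stabilizes the quotient in mean square, with $E\int_0^\infty\ell\,dt\le x_0'Zx_0$. This feedback for $v$ vanishes on $\mathcal N_p$. By Lemma 2(a), it is $p$-admissible for the full system.

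Apply this with $Q_0+\varepsilon I$ in place of $Q_0$ on the quotient. The maximal solution $Z^\varepsilon$ is positive definite by Theorem 1(iii). We obtain $p$-admissible gains with $Y_F\le Z^\varepsilon$.

By maximality, $Z^\varepsilon\ge Z_p$, and $Z^\varepsilon$ decreases as $\varepsilon\downarrow0$. Its limit solves the unperturbed equation, so it equals $Z_p$. With Step 1, the infimum of $J$ over $p$-admissible gains is $x_0'P_px_0$.

Necessity in (i) follows from Steps 1–3, and sufficiency from Steps 2 and 3. A maximal solution bounds $\mathcal P_2$ above, so it implies mean-square stabilizability. Conversely, for a stabilizable system Theorem 1 gives $P_{\max}$. It lies in $\mathcal P_2$ because $\mathcal N_2\subseteq\mathcal N_-$, so $P_{\max}=P_2$. This proves (i).

*Step 4: necessity of $(\mathrm H_p)$.* No irreducible invariant subspace of $\mathcal N/\mathcal N_p$ has a negative exponent, since it would be $p$-stable. By Theorem 1(iii) for the quotient, $(\mathrm H_p)$ is therefore equivalent to $\operatorname{Ker}(P_p-\hat P)=\mathcal N_p$.

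Assume (a) or (b), and let $(P_p-\hat P)x_0=0$. By (i), an optimal control has $E\int_0^\infty\ell\,dt=0$. So $v=0$, $x_0\in\mathcal N$, and $E|X_tx_0|^p\to0$. By (5), $\langle x_0\rangle$ is $p$-stable, so $x_0\in\mathcal N_p$. This proves (c).

*Step 5: sufficiency of $(\mathrm H_p)$.* Now $Z_p$ is positive definite on the quotient. By Step 3, (7) is $p$-admissible with cost $x_0'P_px_0$, which gives (a).

From here on, $x$ denotes the state of the quotient. By (8), optimality among all controls follows if every $p$-admissible control satisfies $E|x_j|^2\to0$ along the integers. For $p=2$ this is part of the definition.

Let $p<2$ and fix a $p$-admissible control. Its cost is finite, so $E|x_t|^2$ grows at most exponentially. By Hölder's inequality there is $q\in(p,2)$ for which $E|x_t|^q$ still decays exponentially.

We claim that there are $k_0$ and $c$ such that every initial state and every control satisfy

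$$|x_0|^q\le\sum_{k=1}^{k_0}\frac{E|x_k|^q}{4k^2}+c\Big(E\int_0^{k_0}\ell\,dt\Big)^{q/2}. \tag{9}$$

Otherwise (9) fails for $k_0=c=1,2,\dots$, with unit initial states that converge along a subsequence to some $y$. The costs tend to zero, so the states converge in mean square to $X_ty$ on bounded intervals. Hence $y\in\mathcal N/\mathcal N_p$ and

$$\sum_{k\ge1}\frac{E|X_ky|^q}{4k^2}\le1 .$$

But $\langle y\rangle$ contains an irreducible invariant subspace. It is not $p$-stable, and by $(\mathrm H_p)$ it is not lossless. By Lemma 8 and (5), $E|X_ky|^q$ grows exponentially. This contradiction proves (9).

Return to the fixed control. Fix an integer $j$ and put

$$m=\sup_{i\ge j}E\big[|x_i|^q\mid\mathcal F_j\big],\qquad\rho=E\Big[\int_j^\infty\ell\,dt\ \Big|\ \mathcal F_j\Big],$$

where $i$ runs over integers. Since $\sum_iE|x_i|^q<\infty$, $m$ is finite almost surely.

Apply (9) conditionally on $\mathcal F_i$ for each $i\ge j$, and then condition on $\mathcal F_j$. Jensen's inequality and $\sum_k(4k^2)^{-1}<\frac12$ give $m\le\frac12m+c\rho^{q/2}$. Hence $|x_j|^q\le m\le2c\rho^{q/2}$, and so

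$$E|x_j|^2\le(2c)^{2/q}\,E\int_j^\infty\ell\,dt\to0 .$$

This proves (b) and completes (ii).

*Step 6: proof of (iii).* Suppose $V/\mathcal N_2\subseteq\mathcal N/\mathcal N_2$ is irreducible with exponent $0$. By Lemma 2(a), $V$ is not $2$-stable, but becomes so under every shift $A_0-\varepsilon I$ with $\varepsilon>0$. So the spectral abscissa on $V$ is $0$, and Lemma 2(b) gives $\Xi$.

Conversely, given $\Xi$, its range $V$ is an invariant subspace of $\mathcal N$, and $EX_t\Xi X_t'=\Xi$. Second moments on $V$ are bounded, but $V$ is not $2$-stable. So $(V+\mathcal N_2)/\mathcal N_2$ is nonzero, and its irreducible invariant subspaces have exponent $0$.

Let $p<2$. By Lemma 8 with $q=2$, an irreducible invariant subspace of $\mathcal N/\mathcal N_p$ of exponent $0$ is lossless. Conversely, a lossless subspace contains an irreducible one of exponent $0$. Finally, $C_0$ has imaginary spectrum on a lossless subquotient. ∎

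**Remark 1.** Exact detectability of $(A_0,C_0,Q_0^{1/2})$ means $\mathcal N=\mathcal N_2$. Then $V_G=\mathcal N_-$ for all $G\ge\hat P$, and $(\mathrm H_2)$ is trivial. The conclusions of [8, Theorems 1 and 2] are recovered in this special case. In [8], detectability is instead imposed on $(A,C,Q_{\hat P}^{1/2})$. This is not enough, because of the cross term $L_{\hat P}$.

**Remark 2.** A linear closed loop is almost surely exponentially stable exactly when it is $p$-stable for some $p>0$; see [19, 20]. The subspace $\mathcal N_p$ is constant for small $p$. Thus Theorem 2 with small $p$ also solves Problem 1 for almost surely exponentially stabilizing gains of finite cost.

## 4. Examples

**Example 1 (a critical mode).** Take the scalar data $A=\frac12$, $B=C=R=1$, $D=0$ and $Q=-1$. The system is mean-square stabilizable. The GARE is $-(P-1)^2=0$, so $\mathcal P=\{1\}$ and $P_{\max}=1$. Since $Q_{\hat P}=1$, the detectability assumption of [8] holds.

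The gain is $K=-1$, and it gives

$$x_t=e^{w_t-t}x_0,\qquad E|x_t|^p=e^{p(p-2)t/2}|x_0|^p .$$

This gain is not mean-square stabilizing, contrary to the second assertion of [8, Theorem 2]. By our Theorem 2, Problem 1 has no solution for $p=2$. For every $p<2$, the gain $K=-1$ is $p$-admissible and optimal.

**Example 2 (oscillation and dependence on $p$).** Take

$$A=\begin{bmatrix}-4&-1\\1&-4\end{bmatrix},\quad B=D=I,\quad C=-3I,\quad Q=14I,\quad R=-I,\quad\hat P=2I .$$

The gain $3I$ is mean-square stabilizing. Since $Q_{\hat P}=16I$, the detectability assumption of [8] holds again. We find

$$K_0=4I,\quad A_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad C_0=R_0=I,\quad Q_0=0,$$

and (2) reads $\dot Z=A_0'Z+ZA_0+Z-4Z(I+Z)^{-1}Z$.

Here $\mathcal N=\mathbb R^2$, $\mathcal B=\mathbb RI$, $A_r=0$, and all exponents equal $1$. Every subspace is a saturated module, and $\Pi(V)=\frac13\pi_V$. Theorem 1 gives three cases.

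- If $G>2I$, then $P(T;G)\to P_{\max}=\frac73I$.
- If $G=2I$, then $P(T;G)\equiv2I$. This limit is not maximal, contrary to [8, Theorem 1].
- If $G-2I\ge0$ has a line $V$ as its kernel, then $P(T;G)$ approaches the nonconstant periodic solution $2I+\frac13\pi_{e^{-TA_0}V}$.

Finally, $E\|X_t\|^p=e^{p(p-1)t/2}$. For $p<1$ we have $\mathcal N_p=\mathbb R^2$, the optimal gain is $4I$, and the optimal cost is $2|x_0|^2$. For $1\le p\le2$ we have $\mathcal N_p=0$, the optimal gain is $\frac72I$, and the optimal cost is $\frac73|x_0|^2$.

## 5. Conclusions

Under the LMI assumption of [8] and without detectability, we obtained necessary and sufficient conditions for optimal stabilization in the $p$-th moment, $0<p\le2$, together with the optimal controller. For $p<2$ the cost includes the terminal weight $\hat P$. For mean-square stabilizable systems we also determined the long-time behaviour of the GDRE from every terminal weight above an element of $\mathcal P$. The results do not cover $p>2$, other terminal weights, or problems in which the kernel condition in $\mathcal P$ cannot be met.
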